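# A Gap Theorem for Acyclic CP-nets: Dominance Is Hard Even on Random Pairs of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

For an acyclic CP-net it is easy to rank two outcomes consistently, and hard in the worst case to decide whether one dominates the other. We ask how much of the dominance relation can be recovered efficiently when the two outcomes are drawn uniformly at random. Our main result concerns binary acyclic CP-nets with complete tables and in-degree at most $d$, for any fixed $d\ge 9$. It is PSPACE-hard to distinguish networks in which all but a $5\cdot 2^{-d}$ fraction of the pairs are comparable from networks in which only an exponentially small fraction are. Hence, unless PSPACE = BPP, the best constant accuracy on random queries that a polynomial-time algorithm can guarantee for all acyclic networks is $3/4$. An ordering query followed by a coin toss attains this accuracy, even on satisfiable networks that combine indifference with partial tables. If PSPACE $\not\subseteq$ P/poly, then compiling the network into a polynomial-size circuit cannot guarantee any constant accuracy above $7/8$.

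## 1. Introduction

A preference model is useful to the extent that its consequences can be computed. For CP-nets, Boutilier, Brafman, Domshlak, Hoos, and Poole (2004) identified two ways to compare outcomes. An *ordering query* looks for an arrangement of two outcomes that does not contradict the network, and one can be found in linear time. A *dominance query* asks whether the network forces one outcome to be preferred, and is NP-hard even for binary acyclic networks.

The stronger query is the one that justifies discarding an alternative, so much effort has gone into answering it in practice. Boutilier et al. proposed pruning rules and search heuristics, and further techniques followed (Li, Vo, & Kowalczyk, 2011; Allen et al., 2017; Laing, Thwaites, & Gosling, 2019). Worst-case hardness does not limit this program very much. A reduction produces one carefully chosen pair of outcomes, and leaves open the possibility that in every network almost all pairs are easy.

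In this paper we rule out that possibility, under standard complexity assumptions. We show that it is PSPACE-hard to tell whether a binary acyclic CP-net of bounded in-degree orders nearly all pairs of outcomes or nearly none. Unless PSPACE = BPP, this determines what an efficient method can guarantee. The ordering query refutes half of all dominance queries. On the other half, no polynomial-time algorithm has a constant advantage over a coin toss on every network. Throughout, the network is worst-case and the outcomes are random.

The proof requires a computation that works from an arbitrary initial outcome and can stop at an arbitrary final outcome. A common technique in reductions for acyclic systems is to supply exactly as many flips as the intended computation needs. That is not available here, since a random initial outcome changes the supply by an unpredictable factor. We separate time scales instead. Each pair of quantified variables of a formula may change exponentially more often than the preceding pair, and each subformula must be verified exponentially many times. The errors obtainable by changing a variable at the wrong moment are then too few to matter.

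Section 2 gives the definitions. Section 3 extends ordering queries to networks with both indifference and partial tables. Section 4 states the gap theorem and derives its consequences, and Section 5 proves it. Section 6 considers preprocessing. Section 7 discusses applications, related work and open questions.

## 2. Model Definition

### 2.1 CP-nets and Flipping Sequences

A CP-net $N$ is a directed graph over finite-domain variables $X_1,\dots,X_n$. Each variable has a conditional preference table (CPT) with one explicit row for every assignment to its parents. A row contains statements $x\succ x'$ or $x\sim x'$ about the values of the variable. An *outcome* assigns a value to every variable.

A *ranking* is a total preorder on outcomes. It *satisfies* $N$ if it obeys every statement whenever the parents match the row and all other variables are held equal. We write $N\models o\succ o'$ if $o$ is strictly above $o'$ in every satisfying ranking. All networks in this paper are acyclic, with variables numbered in topological order.

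We call a net *standard* if it is acyclic, all domains are $\{0,1\}$, and every row strictly orders the two values. A CPT is then a Boolean function of the parents, which gives the value that the variable *prefers*. An *improving flip* changes one variable to the value it currently prefers. A *flipping sequence* is a sequence of improving flips.

We use two facts about standard nets (Boutilier et al., 2004, Theorems 1, 7 and 8). They are satisfiable, so no flipping sequence repeats an outcome. Also, $N\models o\succ o'$ holds iff a nonempty flipping sequence leads from $o'$ to $o$.

### 2.2 Random Queries

**Definition 1** A *random query* asks whether $N\models o\succ o'$, where $o$ and $o'$ are independent and uniformly distributed. The *comparability* $\kappa(N)$ is the probability that one of the two outcomes dominates the other. A *predictor* is a possibly randomized algorithm that receives $N,o,o'$ and answers yes or no. Its *accuracy* on $N$ is the probability that it answers a random query correctly.

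In a satisfiable net, a random query is true with probability $\kappa(N)/2$. Both extremes of comparability occur.

**Example 1** (Independent Attributes) If there are no edges and every variable prefers 1, then dominance requires $o\ge o'$ coordinatewise. Thus $\kappa(N)\le 2(3/4)^n$. □

**Example 2** (Gray Code) Take variables $H_1,\dots,H_d$, where $H_i$ prefers $1\oplus H_1\oplus\dots\oplus H_{i-1}$. A single flipping sequence visits all $2^d$ outcomes. Indeed, take such a sequence for $H_1,\dots,H_{i-1}$ and start $H_i$ at its less preferred value. Every flip of an earlier variable reverses the preference of $H_i$. So $H_i$ can be flipped once at each outcome of the shorter sequence. □

## 3. Ordering Queries

Boutilier et al. (2004, Theorems 5 and 6) showed how to certify one of $N\not\models o\succ o'$ and $N\not\models o'\succ o$, and how to sort outcomes, when every row is a strict total order. They conjectured that the task is hard for networks with partial tables and indifference. Laing et al. (2019) gave an efficient method in the presence of indifference, and partial strict rows can simply be completed. The next theorem handles both features together, so the algorithmic side of our results holds for the whole model.

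**Theorem 1** *Let $N$ be a satisfiable acyclic CP-net, possibly with partial tables and indifference. From $N$ and an outcome $o$ one can compute in polynomial time an integer vector $\mathrm{key}(o)$, such that ranking outcomes lexicographically by key satisfies $N$.*

**Proof:** A *move* changes one variable from $x$ to $x'$, where its current row states $x'\succ x$ or $x'\sim x$ (the relation $\sim$ being symmetric). Given $o$, define sets of values $\Delta_1,\dots,\Delta_n$ in turn. Let $\Gamma_i$ be the digraph on the domain of $X_i$ whose arcs are the moves allowed by some row in which every parent $X_j$ has a value in $\Delta_j$. Let $\Delta_i$ be the strongly connected component of $o[X_i]$ in $\Gamma_i$. Number the components $0,1,\dots$ by a fixed rule, so that arcs between components increase the number. The $i$th entry of $\mathrm{key}(o)$ is the number of $\Delta_i$.

By induction on $i$, moves lead from any element of $\Delta_1\times\dots\times\Delta_i$ to any other. To traverse an arc inside $\Delta_i$, first move the earlier variables to match a row that contributed the arc. When $X_i$ has arrived, move the earlier variables to their required values.

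Consider a move of $X_i$ from $o$ to $o^*$. Both outcomes have the same $\Delta_1,\dots,\Delta_{i-1}$ and $\Gamma_1,\dots,\Gamma_i$, and the move is an arc of $\Gamma_i$. If the arc leaves $\Delta_i$, the key increases. Otherwise all the graphs $\Gamma_j$ and sets $\Delta_j$ coincide for $o$ and $o^*$, and the key is unchanged. In that case moves also lead from $o^*$ back to $o$, so by satisfiability the move did not come from a strict statement.

Thus strict statements increase the key. Indifference statements give moves in both directions, and therefore preserve it. □

We say that the *ordering test* rejects the query $N\models o\succ o'$ when $\mathrm{key}(o)\le\mathrm{key}(o')$.

**Corollary 2** *A polynomial-time randomized predictor has accuracy at least $3/4$ on every satisfiable acyclic CP-net.*

**Proof:** The ordering test rejects only false queries, and by symmetry it rejects at least half of all queries. Answer the rest by a fair coin toss. □

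## 4. Dominance Queries on Random Pairs

### 4.1 The Gap Theorem

We use quantified Boolean formulas of the form

$$\Phi(\mathbf x)=\forall u_1\exists v_1\cdots\forall u_\ell\exists v_\ell\ \varphi(\mathbf x,u_1,v_1,\dots,u_\ell,v_\ell),\tag{1}$$

where $\varphi$ is a conjunction of $m$ clauses with at most three literals each, and $\ell,m\ge1$. Deciding the truth of closed formulas of this form is PSPACE-complete (Stockmeyer & Meyer, 1973). The same construction expresses any polynomial-space predicate of $\mathbf x$, for a given input length, in form (1) in polynomial time.

**Theorem 3 (gap theorem)** *There is a constant $c>0$ with the following property. For every fixed $d\ge9$, a polynomial-time algorithm maps a closed formula $\Phi$ to a standard net $N$ with in-degree at most $d$ and $n\ge\ell+m$ variables, such that:*

1. *if $\Phi$ is true, then $\kappa(N)\ge 1-5\cdot2^{-d}$;*
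2. *if $\Phi$ is false, then $\kappa(N)\le 2^{-cn}$.*

*Moreover, there is a polynomial-time recognizable set of* marked *pairs $(o,o')$. It omits at most a fraction $2^{-cn}/2$ of all pairs, and if $\Phi$ is false then $N\not\models o\succ o'$ for every marked pair.*

**Proof:** See Section 5.

Thus in-degree $O(\log(1/\varepsilon))$ suffices for comparability $1-\varepsilon$ in the first case. This order of growth is necessary.

**Proposition 4** *A standard net with in-degree at most $d$ and at least $d+2$ variables has $\kappa(N)\le1-2^{-2d-3}$.*

**Proof:** See Appendix A.

### 4.2 Limits of Heuristics

The gap theorem shows that the constant in Corollary 2 is optimal, unless PSPACE = BPP.

**Theorem 5** *Let $d\ge9$. If a polynomial-time randomized predictor has accuracy at least $3/4+2^{1-d}$ on every standard net of in-degree at most $d$, then* PSPACE = BPP.

**Proof:** Build $N$ from $\Phi$, padding $\Phi$ so that $2^{-cn}\le2^{-d-1}$. Let $y$ be the probability that the predictor answers yes to a random query. Its error bound gives $|y-\kappa(N)/2|\le 1/4-2\cdot 2^{-d}$. If $\Phi$ is true, then $y\ge 1/4-\frac12 2^{-d}$. If $\Phi$ is false, then $y\le1/4-\frac32 2^{-d}$. Sampling $O(4^d)$ queries distinguishes these cases with bounded error. □

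There are similar limits on methods that never err but may fail to answer. A *refutation rule* is a polynomial-time test that rejects only false queries; forward pruning and rank pruning give examples. A *proof system* is a polynomial-time verifier of polynomial-size certificates that accepts only true queries. The ordering test rejects at least half of the false queries of every net.

**Theorem 6**

1. *Let $d\ge9$. If some refutation rule rejects at least a fraction $1/2+2^{2-d}$ of the false queries of every standard net of in-degree at most $d$, then* PSPACE = BPP.
2. *If some proof system certifies at least a fraction $2^{-cn}$ of all queries, in every standard net with in-degree at most 9 and $\kappa(N)\ge0.99$, then* PSPACE = NP.

**Proof:** (1) If $\Phi$ is true, at most a fraction $1/2+\frac52 2^{-d}$ of the queries are false, so no more can be rejected. If $\Phi$ is false, at least a fraction $1/2+4\cdot2^{-d}-2^{-cn}$ are rejected. Pad and sample as before.

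(2) Take $d=9$. If $\Phi$ is true, then $\kappa(N)\ge0.99$, and the certified pairs outnumber the unmarked pairs. So some marked pair has a certificate. If $\Phi$ is false, no marked pair has one. A marked pair with its certificate is therefore an NP witness for $\Phi$. □

## 5. Evaluating a Formula Between Arbitrary Outcomes

We first evaluate formula (1) in an auxiliary model, in which a variable can be forced to keep its value. We then implement this model by a standard net.

### 5.1 Cell Systems

**Definition 2** A *cell system* consists of Boolean *controls* and an ordered list of Boolean *cells*. Each cell $C$ has two *guards*, $G^C_0$ and $G^C_1$. A guard is a conjunction of conditions $A=a$ on earlier cells and a condition on the controls. A *step* either flips a control, or flips a cell $C$ to a value $s$ for which $G^C_s$ holds. A *run* is a sequence of steps from any initial state.

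The *ancestors* of a cell are the cells to which its guards refer, directly or indirectly. We write $\#_I(C)$ for the number of flips of $C$ in a contiguous segment $I$ of a run, and omit $I$ for the whole run. Fix $\beta\ge1$ and put $B=2^\beta$. We use four components.

- $\mathsf{Switch}(\chi)$ is a cell whose two guards both equal $\chi$.
- $\mathsf{Relay}(A_1,\dots,A_r;\psi)$ is a cell with guards $G_s=(A_1=s)\wedge\dots\wedge(A_r=s)\wedge\psi$. We omit $\psi$ when it is identically true.
- A *halver* with input $A$ has seven cells. These are $P=\mathsf{Switch}(A=0)$, $Q=\mathsf{Switch}(A=1)$, the four cells $C_{ab}=\mathsf{Switch}(P=a\wedge Q=b)$, and the output $\mathsf{Relay}(C_{00},C_{01},C_{10},C_{11})$.
- A *divider* with input $A$ is a series of $\beta$ halvers. Its last output is denoted $\mathsf{Div}(A)$.

**Lemma 7** *The following hold in every segment $I$ of a run.*

1. *If $C=\mathsf{Relay}(A_1,\dots,A_r;\psi)$, then $\#_I(C)\le\#_I(A_i)+1$ for each $i$. If $\psi$ is false throughout $I$, then $\#_I(C)=0$.*
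2. $\#_I(\mathsf{Div}(A))\le\#_I(A)/B+2$.

**Proof:** Consecutive flips of a relay need opposite values of each $A_i$, and every flip needs $\psi$. This proves (1).

Between consecutive flips of a halver's output, all four cells $C_{ab}$ flip. So $(P,Q)$ takes all four values. While $A$ is constant, only one of $P,Q$ can change. With at most one flip of $A$, the pair would stay on two adjacent edges of the square $\{0,1\}^2$ and take at most three values. Hence $A$ flips at least twice in between, and the output flips at most $\#_I(A)/2+1$ times. Iterating this bound $\beta$ times gives (2). □

### 5.2 The Evaluator

The *evaluator* of $\Phi$ has controls $\mathbf x,u_1,v_1,\dots,u_\ell,v_\ell$ and a parameter $t\ge1$. Its cells, in order, are as follows.

1. *Clauses.* $L_0=\mathsf{Switch}(\text{true})$, and $L_i=\mathsf{Relay}(L_{i-1};\text{clause } i)$ for $1\le i\le m$. Write $Y_\ell$ for $L_m$.
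2. *Quantifiers.* For $j=\ell,\dots,1$ and $b\in\{0,1\}$,
$$F_{j,b}=\mathsf{Relay}(Y_j;\,u_j=b),\qquad D_{j,b}=\mathsf{Div}(F_{j,b}),\qquad Y_{j-1}=\mathsf{Relay}(D_{j,0},D_{j,1}).$$
3. *Output.* $Z=\mathsf{Div}(Y_0)$.
4. *Probes.* For $1\le h\le t$, $T_{h,1}=\mathsf{Relay}(Z)$, and $T_{h,i}=\mathsf{Relay}(T_{h,i-1})$ for $i=2,3,4$.

The number of cells is

$$M=m+1+\ell(14\beta+3)+7\beta+4t.$$

Let $\Phi_j$ be $\Phi$ with its first $j$ pairs of quantifiers removed, so that $\Phi_0=\Phi$ and $\Phi_\ell=\varphi$. It is a function of the controls $\mathbf x,u_1,v_1,\dots,u_j,v_j$. Intuitively, $Y_j$ can flip rapidly just when $\Phi_j$ is true.

To *enable* a guard $G^C_s$ is to make it true while flipping only ancestors of $C$ and controls $u_i,v_i$. After that, $C$ can be set to $s$.

**Lemma 8** *From any state in which $\Phi(\mathbf x)$ is true, any guard can be enabled with at most $(2B)^i$ flips of each of $u_i$ and $v_i$, for every $i$.*

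**Proof:** First consider a halver with input $A$. The guards of $P$ and $Q$ need at most one flip of $A$. For the other guards, use the following tour: flip whichever of $P,Q$ can change, flip $A$, flip the other one, flip $A$, and flip the first one again. The tour visits all four values of $(P,Q)$, so the guard of each $C_{ab}$ holds at some point. Setting each $C_{ab}$ to $s$ at that point enables the output guard for $s$.

Thus two flips of the input suffice for any guard in a halver, and $B$ flips suffice for any guard in a divider. Producing an input flip does not disturb the tour, because the cells of a halver are not ancestors of its input.

We now prove the following claim by downward induction on $j$.

> If $\Phi_j$ is currently true, either guard of $Y_j$ can be enabled without flipping $u_i,v_i$ for $i\le j$, and with at most $2(2B)^{i-j-1}$ flips of each of $u_i,v_i$ for $i>j$.

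For $j=\ell$ all clauses hold, and we pass the desired value along $L_0,\dots,L_{m-1}$. Suppose the claim holds for $j$, that $\Phi_{j-1}$ is true, and that the desired value is $s$. For $b=0$ and then $b=1$, set $u_j=b$ and choose $v_j$ so that $\Phi_j$ is true. A flip of $F_{j,b}$ now costs at most one flip of $Y_j$. So $D_{j,b}$ can be set to $s$ with at most $B$ flips of $Y_j$. The second round leaves $D_{j,0}$ unchanged, and hence the guard of $Y_{j-1}$ holds at the end. We have flipped each of $u_j,v_j$ at most twice and $Y_j$ at most $2B$ times. This proves the claim for $j-1$.

For an arbitrary cell there are four cases.

- For a clause cell, first set all the $u_i,v_i$ so that $\varphi$ holds, and pass the value along.
- For $Y_j$, first set $j$ pairs of controls so that $\Phi_j$ holds, and use the claim.
- For $F_{j,b}$ or a cell of its divider, first set $j$ pairs so that $\Phi_j$ holds and $u_j=b$. Then use at most $B$ flips of $Y_j$.
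- For a cell of the last divider or of a probe, use at most $B$ flips of $Y_0$.

The initial settings exist because $\Phi(\mathbf x)$ is true, and they flip a control at most once. In every case $u_i$ and $v_i$ flip at most $B\cdot2(2B)^{i-1}=(2B)^i$ times. □

The next lemma is the core of the argument. It shows that a false formula is detected even when the controls may flip far more often than Lemma 8 requires.

**Lemma 9** *Consider a run in every state of which $\Phi(\mathbf x)$ is false. Let $p_j$ be one plus the total number of flips of $\mathbf x,u_1,v_1,\dots,u_j,v_j$. Suppose that $p_j\le\Lambda(2B)^j$ for $0\le j\le\ell$, and that $B>2^\ell(m+5)\Lambda$. Then $\#(Z)\le2$.*

**Proof:** The flips counted in $p_j$ cut the run into $p_j$ segments, which we call *$j$-phases*. The value of $\Phi_j$ is constant in a $j$-phase, and we call the phase *false* if $\Phi_j$ is false there. Let $e_j$ be the number of flips of $Y_j$ in false $j$-phases.

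In a false $\ell$-phase, some clause $i$ is false throughout. Then $L_i$ does not flip, and $L_m$ flips at most $m-i$ times by Lemma 7. Hence $e_\ell\le mp_\ell$.

Let $I$ be a false $(j-1)$-phase. There is a value $b$ such that, during $I$, $\Phi_j$ is false whenever $u_j=b$. Split $I$ into its $j$-phases. In those with $u_j\ne b$, the cell $F_{j,b}$ does not flip. Those with $u_j=b$ are false, and in each of them $F_{j,b}$ flips at most once more than $Y_j$.

Let $p_j(I)$ be the number of $j$-phases in $I$, and let $e_j(I)$ be their contribution to $e_j$. We have shown that $\#_I(F_{j,b})\le e_j(I)+p_j(I)$. By Lemma 7,

$$\#_I(Y_{j-1})\le\#_I(D_{j,b})+1\le\frac{e_j(I)+p_j(I)}{B}+3 .$$

Summing over the false $(j-1)$-phases gives

$$e_{j-1}\le\frac{e_j+p_j}{B}+3p_{j-1}.$$

So $e_j\le a_j\Lambda(2B)^j$, where $a_\ell=m$ and $a_{j-1}=2a_j+5$. The solution is $a_j=2^{\ell-j}(m+5)-5$. Every 0-phase is false, and therefore $\#(Y_0)=e_0\le 2^\ell(m+5)\Lambda<B$. Lemma 7 now gives $\#(Z)<3$. □

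### 5.3 Doubling Chains

In the CP-net, the number of flips of a control will be regulated by its ancestors. Let $\sigma_0$ be the parity of some set of variables. A *doubling chain of depth $k$* consists of new variables $S_j,S_j'$ for $1\le j\le k$. Both $S_j$ and $S'_j$ prefer $\sigma_{j-1}$, where $\sigma_j=S_j\oplus S_j'$ for $j\ge1$. A variable *driven* by the chain prefers $\sigma_k$.

The chain is *at rest* if all its variables have their preferred values. It can always be brought to rest by a forward sweep, that is, by flipping its variables in order where necessary.

**Lemma 10**

1. *If $\sigma_0$ changes at most $K$ times in a flipping sequence, the driven variable flips at most $2^k(K+2)$ times.*
2. *If the chain is at rest and $\sigma_0$ then changes once, the driven variable can be flipped $2^k$ times, at moments of our choice, while $\sigma_0$ stays fixed.*
3. *If the chain is at rest and $\sigma_0$ then changes at least twice, flips of the chain can be interleaved so that it ends in any prescribed assignment.*

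**Proof:** (1) A variable flips at most once more than its preferred value changes. So the number $s_j$ of changes of $\sigma_j$ satisfies $s_j+2\le2(s_{j-1}+2)$. The driven variable flips at most $s_k+1\le2^k(K+2)$ times.

(2) We show by induction that the chain can return to rest while $\sigma_k$ changes $2^k$ times. Flip $S_1$, which changes $\sigma_1$, and apply the hypothesis to the remaining $k-1$ levels, if there are any. Then flip $S_1'$ and apply it again. This process can be paused anywhere, and each flip of the driven variable needs at most one further change of $\sigma_k$.

(3) Insert flips level by level. Flip both $S_j$ and $S_j'$ just after the first change of $\sigma_{j-1}$. Just after the second change, flip back those that must end at their original values. Then $\sigma_j$ also changes at least twice, so the next level can be treated in the same way. □

### 5.4 From Cells to CP-nets

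Let $d\ge9$. A *host* is a standard net of in-degree at most $d$, together with:

- a possibly empty list $\mathbf x$ of its variables;
- a *trigger* $\sigma_0$, which is the parity of at most $d$ of its variables;
- a bound $K\ge1$ on the length of its flipping sequences.

Given a host, a formula $\Phi(\mathbf x)$ and an integer $t\ge(\ell+m+\log_2K)^4$, let $\beta$ be the least positive integer such that

$$2^\beta>2^\ell(m+5)\Lambda,\qquad\text{where }\Lambda=32M(K+2).\tag{2}$$

Since $M$ grows only linearly with $\beta$, we have $\beta=O(\ell+\log(mtK))$. Put $\mu=\lceil\log_2 4M\rceil$, so that $4M\le2^\mu<8M$. We extend the host to a net $N$ as follows.

1. Each of $u_i$ and $v_i$ becomes a variable driven by its own doubling chain of depth $i(\beta+1)+\mu$. A further variable $\rho$ is driven by a chain of depth $3M$. All these chains start from $\sigma_0$.
2. Each cell $C$ of the evaluator becomes two variables $C^0,C^1$, its *wires*. The cell *shows* $s$ if $C^s=1$ and $C^{1-s}=0$.
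3. Let $\widehat G^C_s$ be the guard $G^C_s$ with every condition "$A=a$" on a cell replaced by "$A$ shows $a$". The wire $C^s$ prefers 1 if $\rho=1$ and $\widehat G^C_s$ holds, and prefers 0 otherwise.

The net $N$ is standard. A wire has at most nine parents, and the maximum occurs at the output of a halver. Every other new variable has at most $d$ parents. There are $O(M+\ell^2\beta)=O(t)$ new variables, with an absolute implied constant, and there are at least $8t$ of them. For fixed $d$, the construction takes time polynomial in $t$ and the size of the host.

**Definition 3** A pair $(o,o')$ is *marked* if, for some $h$, the cells $T_{h,1},\dots,T_{h,4}$ show $0,0,0,0$ in $o'$ and $0,1,0,1$ in $o$.

For each $h$ this prescribes 16 bits, and different probes involve different bits. A random pair is therefore unmarked with probability $(1-2^{-16})^t$.

A *host sequence* for $(o,o')$ is a possibly empty flipping sequence of the host, from the restriction of $o'$ to the restriction of $o$.

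**Theorem 11** *Let $o$ and $o'$ be outcomes of $N$.*

1. *Suppose that some host sequence for $(o,o')$ passes through an outcome at which $\Phi(\mathbf x)$ is true, and that the trigger changes at least once before this outcome and at least twice after it. Then $N\models o\succ o'$.*
2. *Suppose that $(o,o')$ is marked, and that $\Phi(\mathbf x)$ is false throughout every host sequence for $(o,o')$. Then $N\not\models o\succ o'$.*

**Proof:** (1) Start at $o'$ and follow the host sequence. Just before the last change of the trigger that precedes the distinguished outcome, bring all chains to rest. On reaching the distinguished outcome, pause the host. By Lemma 10(2), we may now flip each of $u_i,v_i$ up to $4M(2B)^i$ times, and $\rho$ up to $2^{3M}$ times, whenever we wish.

Any wire can be lowered to 0 after setting $\rho=0$. If $\widehat G^C_s$ holds, $C^s$ can be raised to 1 after setting $\rho=1$. So a step that flips $C$ to $s$ is simulated by raising $C^s$ and lowering $C^{1-s}$.

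Suppose that all cells before $C$ show values. By Lemma 8 we can make $\widehat G^C_s$ true without touching the wires of $C$ or of later cells, and the earlier cells again show values afterwards. Call this operation a *call*. By removing repeated states, we may assume that a call simulates fewer than $2^{M+2\ell}$ steps.

We make two passes over the cells.

- *From first to last:* for each $C$, make $\widehat G^C_0$ true, and set $C^0=1$ and $C^1=0$. After this pass every cell shows a value.
- *From last to first:* for each $C$, set both wires to 0. Then, for each $s$ with $o[C^s]=1$, make $\widehat G^C_s$ true and raise $C^s$. The wires of $C$ are not touched again.

All wires now agree with $o$. We next give the variables $u_i,v_i,\rho$ their values in $o$.

There were at most $3M$ calls. Each of $u_i,v_i$ has thus flipped at most $3M(2B)^i+1\le4M(2B)^i$ times. Each wire flip needs at most one flip of $\rho$, so the number of flips of $\rho$ is at most

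$$6M\,2^{M+2\ell}+6M+1\le2^{2M+2\ell+4}\le2^{3M}.$$

All the flips we used were therefore available.

Finally, bring the chains to rest and resume the host sequence. The trigger changes at least twice more, so by Lemma 10(3) the chains can end at their values in $o$. We have constructed a nonempty flipping sequence from $o'$ to $o$.

(2) Suppose there is a flipping sequence from $o'$ to $o$. We extract from it a run of the evaluator. For each cell $C$, list the outcomes of the sequence in which $C$ shows a value. Its initial value in the run is the first value it shows, or 0 if there is none. If two consecutive entries of the list show $1-s$ and then $s$, the wire $C^s$ was raised between them. Select one such flip, and let $C$ change to $s$ at that moment.

With this definition, a cell has value $s$ whenever it shows $s$. At a selected flip $\widehat G^C_s$ holds, and hence so does $G^C_s$. The selected flips, together with the flips of $\mathbf x$ and of the $u_i,v_i$, therefore form a run.

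The flips of host variables form a host sequence. So there are at most $K$ of them, and $\Phi(\mathbf x)$ is false throughout the run. By Lemma 10(1), each of $u_i,v_i$ flips at most $8M(K+2)(2B)^i$ times. Since $2B\ge4$,

$$p_j\le K+1+16M(K+2)\sum_{i=1}^{j}(2B)^i\le\Lambda(2B)^j .$$

By (2) and Lemma 9, $\#(Z)\le2$.

Now take a probe that marks the pair, and let $f_i=\#(T_{h,i})$. Its four cells start at 0. For $i\ge2$, the successive flips of $T_{h,i}$ require $T_{h,i-1}$ to have the values $1,0,1,\dots$ in turn. Thus $f_1\ge f_2\ge f_3\ge f_4$. The final values make $f_2,f_4$ odd and $f_1,f_3$ even, so $f_1\ge4$. Lemma 7 gives $\#(Z)\ge3$, a contradiction. □

### 5.5 Proof of the Gap Theorem

Take as host the net of Example 2, with $\mathbf x$ empty, trigger $H_1\oplus\dots\oplus H_d$, and $K=2^d$. Let $t=\max\{2^{17},(\ell+m+d)^4\}$. Then $\ell+m\le n=O(t)$, and for an absolute constant $c>0$,

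$$2(1-2^{-16})^t\le2^{-t/2^{17}}\le2^{-cn}.$$

This is the required bound on the unmarked pairs.

If $\Phi$ is false, Theorem 11(2) excludes dominance for every marked pair. Hence $\kappa(N)\le2^{-cn}$.

Suppose $\Phi$ is true. Number the host outcomes along the flipping sequence of Example 2. Every flip in that sequence changes the trigger. By Theorem 11(1), two outcomes of $N$ are comparable whenever their host numbers differ by at least 3, whatever their other values. Two independent uniform numbers differ by at most 2 with probability at most $5\cdot2^{-d}$. □

## 6. Fixed Networks and Preprocessing

In many applications a network is elicited once and queried often. One might then spend unlimited time compiling it into a small circuit. The nets of Theorem 3 do not resist this, because one bit, the truth of $\Phi$, settles nearly all their queries. A different host puts the hard instance into the random outcome itself.

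Call a sequence of functions $g_r:\{0,1\}^{k}\to\{0,1\}$ *admissible* if each $g_r$ is monotone, the length $k=k(r)\ge r$ is polynomially bounded and polynomial-time computable, and one algorithm evaluates every $g_r$ in space polynomial in $r$.

**Theorem 12** *For every $\varepsilon>0$ there is a $d$ with the following property. For every admissible sequence $(g_r)$, one can construct in time polynomial in $r$ a standard net $N_r$ of in-degree at most $d$, with distinguished variables $R$ and $\mathbf x=(x_1,\dots,x_k)$. For all large $r$, a random pair satisfies*

$$N_r\models o\succ o'\iff o'[R]=0,\ \ o[R]=1\ \text{ and }\ g_r(o[\mathbf x])=1\tag{3}$$

*with probability at least $1-\varepsilon$.*

**Proof:** The host has a root $R$ that prefers 1, and variables $x_1,\dots,x_k,W_1,\dots,W_d$ that each prefer the value of $R$. The trigger is $W_1\oplus\dots\oplus W_d$, and $K=2(k+d)+1$. Express $R\wedge g_r(\mathbf x)$ in form (1), with free variables $R$ and $\mathbf x$. Apply the construction of Section 5.4 with a polynomially bounded $t\ge r$. Once $R=1$, it stays 1 and no host variable can be lowered. There are three cases.

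*Case 1: $o'[R]=1$.* Dominance requires $o'[\mathbf x]\le o[\mathbf x]$, which has probability $(3/4)^k$.

*Case 2: $o[R]=0$ or $g_r(o[\mathbf x])=0$.* If a host sequence contains an outcome with $R=1$, then $o[R]=1$, and that outcome has $\mathbf x\le o[\mathbf x]$. By monotonicity, the formula is false throughout every host sequence. Theorem 11(2) excludes dominance unless the pair is unmarked.

*Case 3: the right side of (3) holds.* Lower the host variables that must go from 1 to 0. Then flip $R$, raise the required $x_i$, and finally raise the required $W_i$. The formula is true during this last stage. If at least three of the $W_i$ are raised, Theorem 11(1) gives dominance. Each $W_i$ must be raised with probability $1/4$, independently. So for a large enough $d\ge 9$, fewer than three are raised with probability at most $\varepsilon/2$.

Thus (3) fails with probability at most $(3/4)^k+(1-2^{-16})^t+\varepsilon/2$. □

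The monotone functions we need come from known results on hardness amplification.

**Lemma 13** *Assume* PSPACE $\not\subseteq$ P/poly, *and let $\gamma>0$. There is an admissible sequence $(g_r)$ such that no polynomial-size circuit family agrees with $g_r$ on a fraction $1/2+\gamma$ of its inputs for all large $r$.*

**Proof:** See Appendix A.

**Corollary 14** *Assume* PSPACE $\not\subseteq$ P/poly, *and let $\gamma>0$. There is a polynomial-time constructible sequence $(N_r)$ of standard nets, with in-degree bounded in terms of $\gamma$, such that no polynomial-size circuit family has accuracy $7/8+\gamma$ on $N_r$ for all large $r$.*

**Proof:** Apply Theorem 12 with $\varepsilon=\gamma/2$ to the sequence of Lemma 13. A circuit with accuracy $7/8+\gamma$ disagrees with the right side of (3) with probability at most $1/8-\gamma/2$. The event $o'[R]=0,\ o[R]=1$ has probability $1/4$. Conditioned on it, the circuit disagrees with $g_r(o[\mathbf x])$ with probability at most $1/2-2\gamma$. Fix all inputs other than $o[\mathbf x]$ to their best values within this event. The resulting circuits contradict Lemma 13. □

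## 7. Concluding Remarks

We have shown that the difficulty of dominance testing in acyclic CP-nets is not confined to special pairs of outcomes. It is PSPACE-hard even to tell a nearly total order from a nearly empty one. Unless PSPACE = BPP, the ordering test with a coin toss gives the best constant accuracy that can be guaranteed in polynomial time over all such networks. These results concern constructed networks, and the constant $c$ is very small. They are compatible with the good performance of pruning rules on randomly generated or elicited networks.

### 7.1 Applications

Consider a catalogue of $q$ products drawn uniformly at random. It can always be sorted consistently, by Theorem 1. Filtering out the dominated products is a different matter. Fix $q\ge2$ and $\varepsilon>0$, and choose $d\ge9$ with $5q^22^{-d}\le\varepsilon$. For large nets from Theorem 3, with probability at least $1-\varepsilon$, the catalogue has exactly one undominated product if $\Phi$ is true and $q$ of them if $\Phi$ is false. So even these two extremes cannot be told apart in polynomial time, unless PSPACE = BPP.

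### 7.2 Related Work

Goldsmith, Lang, Truszczyński, and Wilson (2008) proved that exact dominance testing is PSPACE-complete when cyclic dependencies are allowed. For binary acyclic nets, Lukasiewicz and Malizia (2019) proved NP-hardness with in-degree three, and recorded membership in NP as open. Jonsson, Jonsson, and Lööw (2014) proved that planning with acyclic causal graphs is PSPACE-complete, by encoding quantified formulas. These results concern a designated start and goal. Our construction also gives PSPACE-hardness of exact testing, but its purpose is to control almost all starts and goals at once.

Some of our components have precedents. Boutilier et al. (2004, Theorem 15) represent a truth value by two variables. Our probes are short versions of the chain in their Theorem 13, and of the chain that Giménez and Jonsson (2009) use to force a number of changes. The connectivity argument in Theorem 1 is the familiar one for reversible planning over acyclic causal graphs (Williams & Nayak, 1997; Helmert, 2006).

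PSPACE-hard gap problems are known for debate systems (Condon, Feigenbaum, Lund, & Shor, 1995) and for reconfiguration (Hirahara & Ohsaka, 2024). There the gap is in the fraction of satisfied constraints, and the proofs use probabilistically checkable encodings. Here the gap is in the density of the reachability relation, and Theorem 3 needs no such encoding.

### 7.3 Future Work

We do not know the least in-degree for which a constant comparability is PSPACE-hard to distinguish from an exponentially small one. With preprocessing, and assuming PSPACE $\not\subseteq$ P/poly, the best guaranteed accuracy lies between $3/4$ and $7/8$, and its exact value is open. It would also be useful to identify the network structures on which random queries are easy although exact testing is hard.

## Appendix A.

**Proposition 4** *A standard net with in-degree at most $d$ and at least $d+2$ variables has $\kappa(N)\le1-2^{-2d-3}$.*

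**Proof:** Consider the subnet on $X_1,\dots,X_{d+2}$. In a standard net, the $i$th entry of the key of Theorem 1 is 1 if $X_i$ has its preferred value, and 0 otherwise. So keys are in bijection with outcomes.

Suppose the subnet orders its outcomes totally. Its order is then the order of the keys, and consecutive outcomes differ by a single flip. For $j\le d+1$, take consecutive keys $w01\cdots1$ and $w10\cdots0$ with $|w|=j-1$. Their outcomes differ at $X_j$, and hence only there. The value of $X_{d+2}$ is preferred in one of them and not in the other, so $X_j$ is a parent of $X_{d+2}$. This gives $d+1$ parents, a contradiction.

The subnet therefore has two distinct incomparable outcomes. Flipping sequences of $N$ restrict to flipping sequences of the subnet, so all extensions of these two outcomes are incomparable. A random pair is such an extension, in one order or the other, with probability $2\cdot4^{-(d+2)}$. □

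**Lemma 13** *Assume* PSPACE $\not\subseteq$ P/poly, *and let $\gamma>0$. There is an admissible sequence $(g_r)$ such that no polynomial-size circuit family agrees with $g_r$ on a fraction $1/2+\gamma$ of its inputs for all large $r$.*

**Proof:** We combine two published results with a middle-layer construction of the kind used by Dachman-Soled et al. (2009).

(i) If PSPACE $\not\subseteq$ P/poly, there are $f\in$ PSPACE and a constant $a>0$ such that no polynomial-size circuit family agrees with $f$ on a fraction $1-r^{-a}$ of $\{0,1\}^r$ for all large $r$ (Babai, Fortnow, Nisan, & Wigderson, 1993; Trevisan & Vadhan, 2007).

(ii) For all $a',\gamma>0$ there is a constant $b$ with the following property for all large $w$ (O'Donnell, 2004). Let $q$ be the least power of 3 that is at least $w^b$, and let $\mathrm{RM}$ be the recursive majority-of-three function on $q$ bits. Let $h:\{0,1\}^w\to\{0,1\}$ be balanced. If a circuit of size $s$ agrees with $\mathrm{RM}(h(z_1),\dots,h(z_q))$ on a fraction $1/2+\gamma$ of the inputs, then a circuit of size polynomial in $s$ and $w$ agrees with $h$ on a fraction $1-w^{-a'}$.

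Put $w=2r+2$. Let $\mathcal S$ be the set of $w$-bit strings that have weight $r+1$ and begin with 1, indexed lexicographically from 0. Then $|\mathcal S|\ge2^r$ and $|\mathcal S|=\Omega(2^w/w)$. Strings and their indices can be computed from each other in polynomial time.

Define $h(z)=0$ if $z$ has weight below $r+1$, and $h(z)=1$ if it has weight above $r+1$. For $z\in\mathcal S$, let $h(z)$ be $f$ applied to the last $r$ bits of the index of $z$, and let $h(\bar z)=1-h(z)$ for the complementary string $\bar z$. The function $h$ is monotone, balanced and computable in polynomial space. Hence $g_r=\mathrm{RM}(h(z_1),\dots,h(z_q))$, with $q$ chosen for $a'=a+2$, forms an admissible sequence.

Suppose polynomial-size circuits agree with $g_r$ on a fraction $1/2+\gamma$ for all large $r$. By (ii), polynomial-size circuits compute $h$ with error at most $w^{-a-2}$. Split $\mathcal S$ into consecutive blocks of $2^r$ strings. The complete blocks cover at least half of $\mathcal S$, so on one of them the error is $O(w^{-a-1})$. Hard-wiring this block gives polynomial-size circuits for $f$ with error below $r^{-a}$ for all large $r$. This contradicts (i). □
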